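# Intermittent Greedy Subspace Selection Can Be Far Slower Than Random Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank zeroth-order (ZO) methods update an $m\times n$ weight matrix inside a rank-$r$ subspace. LOZO+ keeps the basis directions whose loss decrease passes a threshold. Its analysis argues that this must beat random sampling, because each step is either better aligned with the gradient or unchanged. We show that this inference fails on noiseless smooth convex losses of width $n=\Theta(\log(1/\varepsilon))$.

Measure time as the number of steps multiplied by the step size. Random subspaces then reach accuracy $\varepsilon$ in time $O(1/\varepsilon)$. If each step uses either the exact dominant subspace or a random one, the worst case over losses and switching patterns is $\varepsilon^{-\Theta((m/r)^{1/4})}$ for large $m/r$. Either choice alone has an exponent bounded by an absolute constant.

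The lower bound also holds for LOZO+ itself, with long selection intervals, small perturbations, and a piecewise constant threshold whose change times depend on the loss and the iterates. A non-increasing threshold of this kind can still give exponent $\Omega(\log(m/r))$. Finally, when the threshold is a fixed multiple of the squared gradient norm, every parameter choice that improves alignment on rank-one gradients has worst-case exponent greater than one.

## 1. Introduction

ZO optimization fine-tunes large models with forward passes alone (Malladi et al., 2023). LOZO restricts the perturbations to a random low-rank subspace (Chen et al., 2024). LOZO+ adds feedback: after each interval it tests every basis direction, keeps those that reduced the loss enough, and resamples the others [LOZO+].

The guarantee for LOZO+ improves with the alignment between the subspace and the gradient. Remark 5.6 of that paper draws a stronger conclusion. The method gains whenever the test is triggered and acts like random sampling otherwise, so it is said to converge strictly faster overall.

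However, this comparison is made at a common iterate, and the two methods do not visit the same iterates. Selection changes the mean direction of the update. The loss can then decrease while the iterate moves away from the minimizer, into regions where later progress is slow. We ask how large this effect can be. It turns out that alternating between greedy and random behavior can be much worse than either behavior alone.

Our contributions concern noiseless smooth convex losses.

- **A fourth-root law.** For rules that switch between exact dominant subspaces and random subspaces, the worst-case exponent of $1/\varepsilon$ is $\Theta((m/r)^{1/4})$ when $m/r$ is large. We prove both bounds.
- **Lower bounds for LOZO+.** For large $m/r$, long intervals and small perturbations, the same lower bound holds for the actual loss test under an adversarially timed threshold schedule. With non-increasing thresholds, the exponent can still be $\Omega(\log(m/r))$.
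- **A cost for any alignment gain.** For any $m>r$, suppose that a threshold proportional to the squared gradient norm improves alignment on rank-one gradients. Then LOZO+ with small perturbations is polynomially slower than random sampling on a loss whose gradient has rank at most two everywhere.

## 2. Related Work

**Subspace optimization.** Park et al. (2025) show that standard random perturbation schemes have the same expected subspace alignment. He et al. (2024) show that gradient noise can prevent dominant-subspace methods from converging. Our losses have no noise. Jin et al. (2026) report a ZO experiment in which random subspaces eventually catch up with greedy ones.

**Greedy and inexact descent.** Nutini et al. (2015) quantify the advantage of greedy coordinate selection, and Stich et al. (2017) give an example where it disappears. Matching pursuit is known to have a suboptimal exponent (Livshitz & Temlyakov, 2003; Klusowski & Siegel, 2023). This is the closest earlier phenomenon, but the exponent there is an absolute constant. Vernimmen & Glineur (2025) study gradient descent with arbitrary relative errors, through gradient-norm bounds in terms of the initial gap. We know of no earlier result on how the exponent grows when greedy and random selection alternate.

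**Techniques.** That switching can destabilize stable dynamics is classical (Liberzon, 2003). Our upper bound adapts the potential argument of DeVore & Temlyakov (1996), with one norm that controls all spectral truncations at once. Our hard losses are smoothed maxima of linear functions, as in Guzmán & Nemirovski (2015). We analyze the selection process by standard block averaging (Kushner & Yin, 2003).

## 3. Preliminaries

### 3.1. Low-rank Zeroth-order Descent

Let $F:\mathbb R^{m\times n}\to\mathbb R$ and $1\le r<m$. Unmarked matrix norms are Frobenius norms. Given $U\in\mathbb R^{m\times r}$ with orthonormal columns $u_1,\dots,u_r$, a step draws a fresh standard Gaussian $V\in\mathbb R^{n\times r}$ and sets

$$
W\leftarrow W-h\,\Phi\,UV^\top,\qquad
\Phi=\frac{F(W+\mu UV^\top)-F(W-\mu UV^\top)}{2\mu},\qquad h=\frac\eta r. \tag{1}
$$

The value $\mu=0$ means the directional derivative. The alignment is $\rho^2=\|UU^\top\nabla F\|^2/\|\nabla F\|^2$. Its mean is $r/m$ for uniformly random $U$.

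### 3.2. Selection Rules

**LOZO+.** The basis starts uniformly random and stays fixed for intervals of $\nu$ steps. If an interval moves $W$ to $W'$, column $u_i$ is kept when

$$
F(W)-F\big(W+u_iu_i^\top(W'-W)\big)\ge\psi. \tag{2}
$$

The other columns are redrawn uniformly, subject to orthonormality. This is Algorithm 3 of [LOZO+] for one layer. We specify thresholds through $\bar\psi=\psi/(h\nu)$. The **random method** is the case $\bar\psi=\infty$.

**Spectral rules.** These idealize the test. They use $\mu=0$. At every step they choose $j\in\{r,\dots,m\}$, possibly depending on the past, and draw $U$ uniformly inside a top-$j$ left singular subspace of $\nabla F(W)$. The choice $j=r$ maximizes alignment, and $j=m$ is random sampling. A **switching rule** uses only these two choices.

## 4. Methods

### 4.1. From Alignment to Preconditioning

On a linear loss with gradient $G$, the basis of LOZO+ is a Markov chain. Let

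$$
M(G,\bar\psi)=\mathbb E[UU^\top]
$$

under its stationary law. When the gradient changes slowly, the mean update is close to $-hMG$ (Lemma A.3). Alignment measures only $\langle G,MG\rangle/\|G\|^2$. It says nothing about the component of $MG$ orthogonal to $G$.

### 4.2. Why Switching Is Costly

The following heuristic explains the exponent. Start from a rank-$r$ component of unit size. While reducing the loss by a fraction of order $\kappa$, random steps can create a component of Frobenius norm $\kappa$ with $m-r$ equal singular values. Its nuclear norm is about $\kappa\sqrt{m/r}$ times that of the original.

Greedy steps can then create a new rank-$r$ component with a fraction $\kappa$ of this nuclear norm, at the same cost in loss. One cycle multiplies the size by about $\kappa^2\sqrt{m/r}$. The iterate can therefore double in size while the loss falls by a fraction of only $\kappa\asymp(r/m)^{1/4}$.

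### 4.3. Design of the Hard Losses

Given matrices $A_1,\dots,A_{J+1}$, called pieces, define

$$
F(W)=\max_{A\in\operatorname{conv}\{0,A_1,\dots,A_{J+1}\}}\Big\{\langle A,W\rangle-\tfrac12\|A\|^2\Big\}. \tag{3}
$$

The gradient is the Euclidean projection of $W$ onto this convex hull. Hence $F$ is convex and 1-smooth, and $F\ge F(0)=0$. We choose the pieces so that the method meets them in order, each for a long time.

## 5. Convergence Analysis

**Assumption 5.1.** $F$ is convex and 1-smooth, is evaluated exactly, and has a minimizer $W^*$ with $\|W_0-W^*\|\le1$.

**Assumption 5.2.** The step size satisfies $0<\eta\le r/(4(nr+2))$.

Such losses satisfy the assumptions of [LOZO+] with zero variance. Let $T_\varepsilon$ be the first $t$ with $F(W_t)-F(W^*)\le\varepsilon$. Throughout, $m,r,\nu$ are fixed as $\varepsilon\to0$. "Small $\mu$" means below a positive bound that may depend on the instance, $\varepsilon$ and $\eta$. All proofs are in the appendices.

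**Proposition 5.3 (Random subspaces).** Under Assumptions 5.1 and 5.2, with $n=\Omega(\log(1/\varepsilon))$ and small $\mu$, the random method has $T_\varepsilon=O(1/(\eta\varepsilon))$ with probability at least $0.9$.

Call a family of rules **$a$-slow** if, for every sufficiently small $\varepsilon$, there are a rule in the family and an instance with the following properties. The instance satisfies Assumption 5.1 and has $n=\Theta(\log(1/\varepsilon))$. For every $\eta$ in Assumption 5.2 and all small $\mu$,

$$
\Pr\big(T_\varepsilon\ge\varepsilon^{-a}/\eta\big)\ge0.9.
$$

Proposition 5.3 applies to the same instance and step size. Below, $c_*,C_*>0$ are absolute constants.

**Theorem 5.4 (Fourth-root law).**

(a) Under Assumptions 5.1 and 5.2, every spectral rule has
$$T_\varepsilon=O\big(\varepsilon^{-4(m/r)^{1/4}-6}/\eta\big)$$
with probability at least $0.9$, uniformly in $n$. For the constant rules $j\equiv r$ and $j\equiv m$, the exponent can be replaced by $6$.

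(b) If $m/r\ge C_*$, the switching rules are $c_*(m/r)^{1/4}$-slow.

A *step schedule* runs through a prescribed list of $O(\log(1/\varepsilon))$ values of $\bar\psi$. It changes value at stopping times of the iterates.

**Theorem 5.5 (LOZO+).** Let $m/r\ge C_*$ and $\nu\ge\nu_0(m,r)$.

(a) LOZO+ with step schedules taking values in $(0,\infty]$ is $c_*(m/r)^{1/4}$-slow.

(b) LOZO+ with finite, non-increasing step schedules is $c_*\log(m/r)$-slow.

The next result needs no adversarial schedule and no large dimension.

**Theorem 5.6 (Any alignment gain has a cost).** Fix $m>r$, $\nu\ge1$ and $\theta>0$. In each interval use $\bar\psi=\theta\|\nabla F(W)\|^2$, where $W$ is its starting point. Suppose that the stationary mean of $\rho^2$ on a rank-one linear loss exceeds $r/m$. Then this single rule is $(1+\gamma)$-slow for some $\gamma>0$, on losses that depend on only two rows of $W$.

The hypothesis holds for all $\nu,\theta$ if $r=1$. For any $r$, it holds if $r/m<\theta<1$ and $\nu$ is large enough.

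**Remark 5.7 (Strict improvement).** Every step of a switching rule has expected alignment at least $r/m$, and every greedy step has the largest possible alignment. Theorem 5.4 therefore refutes the reasoning of [LOZO+, Remark 5.6] even for perfect selection. Theorem 5.6 treats thresholds that scale with the squared gradient norm, as the admissible range in that paper does. We do not contradict its alignment-dependent upper bound.

**Remark 5.8 (Scope).** The constants in the lower bounds of Theorems 5.4 and 5.5 are far from practical sizes. The matching upper bound is proved for spectral rules only.

## 6. Conclusion

Better alignment at each step does not imply faster convergence. On smooth convex losses, switching between dominant and random subspaces has worst-case exponent of order $(m/r)^{1/4}$ for large $m/r$. With long intervals and suitably timed thresholds, the loss test of LOZO+ can be at least this slow. A general guarantee of improvement must therefore assume more than smoothness, convexity and low-rank gradients.

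## A. The Selection Process

Constants $c,C>0$ may depend on the fixed parameters of the rule and of the construction. They never depend on $n,\eta,\varepsilon$ or the stage index.

On the linear loss $\langle G,\cdot\rangle$, the left side of (2), divided by $h\nu$, is the score

$$
S_i=\frac1\nu\sum_{t=1}^\nu\zeta_{it}\sum_{l=1}^r\zeta_{lt},\qquad \zeta_{it}\sim\mathcal N(0,\|G^\top u_i\|^2)\ \text{independent}. \tag{4}
$$

It has mean $\|G^\top u_i\|^2$ and variance $O(\|G\|^4/\nu)$.

**Lemma A.1.** Suppose $G\ne0$ and $\bar\psi\ge c\|G\|^2$. The basis chain converges to a unique stationary law at a uniform geometric rate, and $M\succeq c'I$. The matrix $M$ depends only on $GG^\top/\bar\psi$ and is continuous in $(G,\bar\psi)$. For orthogonal $O$, we have $M(OG,\bar\psi)=OM(G,\bar\psi)O^\top$.

*Proof.* Normalize $\|G\|=1$. With probability bounded below, all $|\zeta_{it}|<\sqrt{c/r}$. Every column is then dropped, and the next basis is uniform. This gives uniform mixing and $M\succeq c'I$. The symmetry statements follow from (4).

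A homogeneous quadratic form in Gaussians has no atom at a positive value. By compactness of the set of variances,

$$
\sup_{G,U,\bar\psi}\Pr(|S_i-\bar\psi|\le\omega)\to0\quad\text{as }\omega\to0. \tag{5}
$$

Chains with nearby parameters can thus be coupled to agree, with high probability, for any fixed number of intervals. Uniform mixing gives continuity. ∎

In particular, $M$ is diagonal when $GG^\top$ is diagonal, and it is scalar on each eigenspace of $GG^\top$.

**Lemma A.2.** Fix $\omega\in(0,1)$ and $p\le r$. As $\nu\to\infty$, the following hold uniformly over $\|G\|^2\le C\bar\psi$.

(i) If $\sigma_p(G)^2\ge(1+\omega)\bar\psi$, then with stationary probability tending to one, at least $p$ columns satisfy $\|G^\top u\|^2\ge(1-\omega)\bar\psi$.

(ii) If $\sigma_1(G)^2\le(1-\omega)\bar\psi$, then $M\to(r/m)I$.

*Proof.* Call a column *weak* if $\|G^\top u\|^2\le(1-\omega)\bar\psi$, and *strong* if $\|G^\top u\|^2\ge(1+\omega/2)\bar\psi$. By Chebyshev's inequality, all weak columns are dropped and all strong ones are kept, except with probability $O(1/\nu)$. This proves (ii).

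For (i), suppose fewer than $p$ columns are kept. The top-$p$ left singular subspace contains a unit vector orthogonal to them. A fresh column falls near this vector, and so is strong, with probability at least $c$.

In stationarity, strong columns are created and dropped at the same expected rate, which is $O(1/\nu)$. States with fewer than $p$ non-weak columns therefore have probability $O(1/\nu)$. ∎

**Lemma A.3 (Averaging).** Fix $d$ and $\zeta>0$. There are $K,C_K,\omega>0$ with the following property. Let $f$ be 1-smooth and depend on at most $d$ columns, and let $G=\nabla f(W)\ne0$. Run $K$ intervals from $W$ and any basis, with $h\le\omega$ and $\mu\le\omega\|G\|$. Use either a constant $\bar\psi\ge c\|G\|^2$ or the threshold of Theorem 5.6. Then the displacement $Y_t$ on those $d$ columns satisfies

$$
\|\mathbb EY_{K\nu}+hK\nu MG\|\le\zeta hK\nu\|G\|,\qquad
\mathbb E\max_t\big(\|Y_t\|^2+h^2\Phi_t^2\big)\le C_Kh^2\|G\|^2,
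$$

where $M$ is evaluated at the initial gradient and threshold.

*Proof.* Rescale so that $\|G\|=1$. For the linear loss, Lemma A.1 gives the first bound with $\zeta/2$ when $K$ is large. Fix this $K$.

Let $\Xi$ be the largest norm of the $d$ relevant rows of any $V_t$ in the run. Smoothness gives

$$
|\Phi_t-\langle G,UV_t^\top\rangle|\le(\|Y_t\|+\mu\Xi)\Xi,\qquad \|Y_{t+1}\|\le\|Y_t\|+h|\Phi_t|\Xi.
$$

By induction, $|\Phi_t|$ and $\|Y_t\|/h$ are bounded by a fixed polynomial in $\Xi$. This gives the second bound.

Couple the run with the linear run, using the same randomness. While the bases agree, the scores, thresholds and displacements divided by $h$ differ by at most $\omega\operatorname{poly}(\Xi)$. By (5), the probability that the bases ever differ tends to zero with $\omega$. Cauchy–Schwarz now gives the first bound for small $\omega$. ∎

The next lemma reduces the lower bounds to deterministic calculations. We first set up its notation.

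Take pieces $A_1,A_2,\dots$, each supported on a bounded number of columns, and put $A_0=A_1$. The pieces carry a common scale factor $w_0$. Stage $i$ uses a threshold as in Lemma A.3, and constant thresholds carry the factor $w_0^2$. Write $M_i(B)$ for the resulting mean projector at gradient $B$, and put $D_i=M_i(A_i)A_i$. The columns used by $A_{i-1}$ or $A_i$ are *active* in stage $i$.

If stage $i$ starts at $X_i$, set

$$
L_i=\frac{\langle A_i,X_i\rangle}{\|A_i\|},\qquad
\tau_i=\frac{\langle A_i-A_{i+1},X_i\rangle}{\langle A_i-A_{i+1},D_i\rangle}.
$$

A point is *close to stage $i$* if both of the following hold:

- On the active columns, it is within $\delta L_i$ of $X_i-sD_i$ for some $s\in[0,\tau_i]$.
- Each other column is within $\delta$ of its value at the end of its last active stage, or of its initial value if it has never been active.

A *$\delta$-orbit* starts at $X_1=W_0$ and takes each $X_{i+1}$ close to stage $i$ with $s=\tau_i$. We require two conditions, with constants independent of $w_0$.

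**(H1)** For all $B\in[A_{i-1},A_i]$, we have $\|B\|\asymp\|A_i\|$, the threshold satisfies $\bar\psi\ge c\|B\|^2$, and

$$
\langle A_{i-1}-A_i,M_i(B)B\rangle\ge c\|A_i\|^2\ \ (i\ge2),\qquad
\langle A_i-A_{i+1},D_i\rangle\ge c\|A_i\|^2.
$$

**(H2)** For some $\delta>0$, every $\delta$-orbit satisfies

$$
L_i\ge c,\qquad \tau_i\|A_i\|\asymp L_i,\qquad L_i\|A_i\|\le Cw_0(1-c)^i.
$$

Moreover, every $W$ close to stage $i$ satisfies

$$
\langle A_i,W\rangle\ge cL_i\|A_i\|,\qquad
\langle A_i-A_j,W\rangle\ge c(\|A_i\|+\|A_j\|)\quad(j\ge1,\ |j-i|\ge2).
$$

**Lemma A.4 (Tracking).** Assume (H1) and (H2). Let $w_0$ be a small enough constant, and let $n$ exceed a large enough constant. For every $J$, every $\eta$ in Assumption 5.2 and small $\mu$, the run on (3) can be divided into stages by stopping times so that, with probability at least $0.9$:

- the stages start at the points of a $\delta$-orbit;
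- $F\ge cL_i\|A_i\|$ throughout stage $i$, for each $i\le J$;
- stage $J$ lasts at least $cL_J/(h\|A_J\|)$ steps.

*Proof.* Choose $\zeta\ll\delta$, and group the intervals into blocks of the length $K$ given by Lemma A.3. That lemma applies because $h\le1/(4n)$. End stage $i$ at the first block boundary where

$$
\langle A_i-A_{i+1},W\rangle\le2\zeta L_i\|A_i\|. \tag{6}
$$

We first study an auxiliary run. In stage $i$ it uses the loss $F_i$ obtained by replacing the convex hull in (3) with $[A_{i-1},A_i]$. We stop it if any bound below fails.

*Active columns.* Measure lengths in units of $L_i$, gradients in units of $\|A_i\|$, and time in units of $L_i/(h\|A_i\|)$ steps. Put $\beta_i=\|A_i\|/L_i$. By (H2), $\sum_i\beta_i\le Cw_0$.

A bounded time contains $O(1/(h\beta_i))$ blocks. The largest displacement within a block has second moment at most $CC_Kh^2\beta_i^2$. Apply Doob's inequality to the centered block increments, and Markov's inequality to each block. Except with probability $CC_Kh\beta_i/\zeta^4$, the martingale and all within-block displacements stay below $\zeta^2$.

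At the start of the stage, $\langle A_{i-1}-A_i,W\rangle\le C\zeta$, by (6) and (H2) for the preceding stage. By (H1), this quantity is at most $C\zeta-cs$ at time $s$. Once it is below $-C\beta_i$, we have $\nabla F_i=A_i$. For small $w_0$, this holds from time $O(\zeta)$ onward.

The run therefore stays within $O(\zeta)$ of the line from $X_i$ in direction $-D_i$. Condition (6) occurs within time $O(\zeta)$ of the nominal endpoint. Until then, $\langle A_i-A_{i+1},W\rangle\ge\zeta$ at all iterates. The same bounds hold at the test points in (2), because their displacements are columnwise projections of interval displacements.

*Other columns.* The corresponding rows of $V$ are independent of $\Phi$. The increments made by columns while inactive thus form a martingale. Its total variance is at most

$$
\mathbb E\sum_i\frac{CL_i}{h\|A_i\|}\,C_Knrh^2\|A_i\|^2\le CC_Kw_0.
$$

For small $w_0$, with probability at least $0.95$, this martingale stays below $\delta/8$ and all the bounds on active columns hold. The number of steps is deterministically bounded. For small $\mu$, the finite-difference points are therefore also close to their stages and retain the margin $\zeta$, with total probability at least $0.9$.

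*Comparison with $F$.* Return to the original units. At any evaluated point, let $g=\nabla F_i(W)$. Then $\langle g,W\rangle\ge\langle A_i,W\rangle-\|A_i\|^2/2$ and $\|g\|\le C\|A_i\|\le Cw_0$. Let $A$ be $0$ or a piece other than $A_{i-1},A_i$. We get

$$
\langle A-g,W-g\rangle\le-\langle A_i-A,W\rangle+Cw_0(\|A\|+\|A_i\|)<0
$$

for small $w_0$. Here we used (H2), or the margin $\zeta L_i\|A_i\|$ when $A=A_{i+1}$.

Thus $g$ is the projection onto the whole hull. So $F$ and $F_i$ have the same value and gradient at every evaluated point, and the two runs coincide. Finally, $F(W)\ge\langle A_i,W\rangle-\|A_i\|^2/2\ge cL_i\|A_i\|$. ∎

## B. Proofs of the Main Results

### B.1. Proof of Theorems 5.5 and 5.4(b)

**Construction.** Put $k=m-r$. Let $0<\kappa\le0.9$ and $q\ge2$ satisfy

$$
k/r\ge10^6q^2/\kappa^4. \tag{7}
$$

Take unit matrices $E_0,E_1,\dots$ on disjoint sets of columns. For even $j$, $E_j$ is a block $I_r/\sqrt r$ in the first $r$ rows. For odd $j$, it is a block $I_k/\sqrt k$ in the other rows. Define

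$$
R_{2l}=q^l,\qquad R_{2l+1}=\frac\kappa{20}q^l,\qquad z_j(W)=\frac{\langle E_j,W\rangle}{R_j},
$$

$$
\ell_i=z_{i-1}-\kappa z_i-2z_{i+1},\qquad w_i=w_0(1-\kappa)^i,\qquad \langle A_i,W\rangle=w_i\ell_i(W).
$$

Start at $W_0=E_0$. For even $i\ge0$, set

$$
\bar\psi_i=\frac{w_i^2\kappa^2}{2rR_i^2}.
$$

For odd $i$, set $\bar\psi_i=\infty$ in part (a). In part (b), take $\kappa=0.9$ and $\bar\psi_i=\bar\psi_{i-1}$, which gives a non-increasing schedule.

We will use the identity

$$
\ell_i-(1-\kappa)\ell_{i+1}=z_{i-1}-z_i-(2-\kappa+\kappa^2)z_{i+1}+2(1-\kappa)z_{i+2}. \tag{8}
$$

**Verification of (H1).** Let $B=(1-s)A_{i-1}+sA_i$, taking $s=1$ if $i=1$. Put

$$
x=\frac{1-s}{1-\kappa},\qquad \alpha=2x+\kappa s\ge\kappa,\qquad Y=\alpha^2+q^2x^2.
$$

The coefficients of $z_{i-2},z_{i-1},z_i,z_{i+1}$ in $\langle B,W\rangle/w_i$ are

$$
x,\qquad s-\kappa x,\qquad-\alpha,\qquad-2s.
$$

The norm and threshold conditions follow.

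The matrix $BB^\top$ is scalar on each of the two groups of rows. Hence $M_i(B)=\operatorname{diag}(\lambda_0I_r,\lambda_1I_k)$. Put $b_j=\lambda_{j\bmod2}/R_j^2$, so that $b_{j+2}=b_j/q^2$. Along $-M_i(B)B/w_i$, coordinate $z_j$ moves at $-b_j$ times its coefficient.

We claim that, for large $\nu$,

$$
b_{i-1}\le Yb_i/100\qquad\text{whenever }x\le4. \tag{9}
$$

*Even $i$.* The eigenvalue of $BB^\top$ on the first group is $w_i^2Y/(rR_i^2)\ge2\bar\psi_i$. On the second group it is at most $17w_i^2/(kR_{i-1}^2)\le\bar\psi_i/4$, by (7).

By Lemma A.2(i), with stationary probability at least $1/2$, all $r$ columns satisfy $\|B^\top u\|^2\ge\bar\psi_i/2$. Each such column has squared mass at least $\kappa^2/(8Y)$ in the first group. So $\lambda_0\ge\kappa^2/(16Y)$. Also $\lambda_1\le r/k$, because $\operatorname{tr}M=r$. Therefore

$$
\frac{b_{i-1}}{b_i}=\frac{\lambda_1}{\lambda_0}\cdot\frac{400q^2}{\kappa^2}\le\frac{6400\,q^2r}{k\kappa^4}\,Y\le\frac Y{100}.
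$$

*Odd $i$.* It suffices to show $\lambda_0\le4\lambda_1$, since then $b_{i-1}/b_i\le\kappa^2/100$. In part (a), $\lambda_0=\lambda_1$. In part (b), the eigenvalues of $BB^\top$ are at most $17w_i^2/(rR_{i-1}^2)$ and $w_i^2(81+16q^2)/(kR_i^2)$. By (7), both are below

$$
\frac{81w_i^2}{4rR_{i-1}^2}=\frac{\bar\psi_i}2.
$$

Lemma A.2(ii) then applies. This proves (9).

By (8),

$$
\frac{\langle A_{i-1}-A_i,M_i(B)B\rangle}{w_{i-1}w_i}\ge(q^2x+\alpha)b_i+(\kappa x-2)b_{i-1}.
$$

If $x>4$, then $\kappa>3/4$ and both terms are positive. If $x\le4$, then $Y\le9(q^2x+\alpha)$, so (9) makes the right side at least $\frac45\kappa b_i$. Together with Lemma A.1, this gives the first inequality in (H1).

At $B=A_i$, (9) reads $b_{i-1}\le\kappa^2b_i/100$. Thus, along $-D_i$,

$$
\text{when $z_i$ rises by $v$, $z_{i-1}$ falls by at most $\kappa v/100$ and $z_{i+1}$ rises by at most $\kappa v/200$.} \tag{10}
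$$

The functional (8) then falls by between $v$ and $1.02v$. This gives the second inequality.

**Verification of (H2).** Put $y_i=z_{i-1}(X_i)$. For small $\delta$, we show by induction that

$$
|z_i(X_i)|\le\kappa y_i/50,\qquad |y_{i+1}/y_i-1|\le\kappa/40. \tag{11}
$$

Initially $y_1=1$ and $z_1=0$. Under the inductive hypothesis, $L_i\asymp y_iq^{i/2}\ge c$. All permitted errors in $z_j$, for $j\ge i-2$, are therefore $O(\delta y_i)$.

Normalize $y_i=1$. The coordinates $z_j$ with $j>i$ start at $O(\delta)$. The functional (8) starts in $[0.97,1.03]$, so it vanishes at some $v\in[0.9,1.03]$. By (10), points close to the stage satisfy

$$
1-\kappa/90\le z_{i-1}\le1+O(\delta),\qquad |z_{i+1}|\le\kappa/180.
$$

At the endpoint, (8) gives $|z_i-1|\le\kappa/45+O(\delta)$. This closes the induction. Since $L_i\|A_i\|\asymp w_iy_i$, the three orbit conditions in (H2) follow.

It remains to compare the pieces at points close to stage $i$.

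- The form $\ell_i$ decreases along $-D_i$ and ends at $(1-\kappa)\ell_{i+1}$. Hence $\ell_i\ge0.9(1-\kappa)y_i$.
- For $j\ge i+2$, we have $\ell_j\le0.01y_i$ and $w_j\le(1-\kappa)^2w_i$.
- For $j\le i-2$, we have $z_{j-1}\le1.03y_j$, $z_j\ge0$ and $z_{j+1}\ge0.9y_j$. Indeed, after stage $l+1$, coordinate $z_l$ changes by only $O(\delta y_{l+1})$. Thus $\ell_j\le-y_j/2$, and $\langle A_j,W\rangle\le-c\|A_j\|$.

This proves (H2).

**The exponent.** Apply Lemma A.4 with $n=m(J+3)$. By (11), $y_i\ge(1-\kappa)^i$. Also $\|A_i\|\asymp w_iq^{-i/2}$. So $F\ge c(1-\kappa)^{2J}$ through stage $J$, and that stage lasts at least $cq^J/h$ steps.

Choose the largest $J$ with $c(1-\kappa)^{2J}>\varepsilon$. The family is then $a$-slow for every

$$
a<\frac{\log q}{2\log(1/(1-\kappa))}.
$$

For part (a), take $q=2$ and $\kappa=(4\cdot10^6r/k)^{1/4}$, which is at most $1/2$ for large $m/r$. For part (b), take $\kappa=0.9$ and $q=10^{-3}\kappa^2\sqrt{k/r}$. This proves Theorem 5.5.

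For Theorem 5.4(b), use the instance of part (a), with $j=r$ in even stages and $j=m$ in odd stages. Here $x\le2$. In even stages, the eigenvalue comparison above shows that the dominant subspace is the first group of rows. So $\lambda_0=1$ and $\lambda_1=0$, and (9) holds. The conclusions of Lemma A.3 hold for a single step, with no error in the mean. In every stage $b_i\asymp R_i^{-2}$, and the rest of the proof is unchanged. ∎

### B.2. Proof of Theorem 5.4(a)

Let $P_j$ project onto a top-$j$ left singular subspace of $G$. Define

$$
\mathcal N(X)=\|X\|+a\|X\|_*,\qquad a=(rm)^{-1/4},\qquad b=b_0=1+(m/r)^{1/4}.
$$

Then $\|X\|\le\mathcal N(X)\le b_0\|X\|$ and $\mathcal N(P_jG)\le(1+a\sqrt j)\|P_jG\|$. Since $\|G-P_jG\|_{\rm op}\le\|P_jG\|/\sqrt j$, we also have

$$
\langle G,X\rangle\le\|P_jG\|\max\{1,1/(a\sqrt j)\}\,\mathcal N(X).
$$

For $r\le j\le m$, both $a\sqrt j$ and its reciprocal are at most $(m/r)^{1/4}$. Hence

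$$
\mathcal N(P_jG)\,\langle G,X\rangle\le b\,\|P_jG\|^2\,\mathcal N(X). \tag{12}
$$

Write $G_t=\nabla F(W_t)$, $\Delta_t=F(W_t)-F(W^*)$, $D_t=(r/j_t)P_{j_t}G_t$ and $e_t=\langle G_t,D_t\rangle$. Note that $e_t\ge(r/m)\|G_t\|^2$.

Given the past and $j_t$, the update has mean $-hD_t$ and second moment $h^2(nr+2)e_t\le he_t/4$. Smoothness gives

$$
\mathbb E_t\Delta_{t+1}\le\Delta_t-he_t/2,\qquad \sum_t\mathbb E\,he_t\le2\Delta_0\le1. \tag{13}
$$

The martingale $Z_t=W_t-W_0+h\sum_{s<t}D_s$ has total variance at most $1/4$. So $\sup_t\|Z_t\|\le3$, except with probability $1/36$.

Stop when $\|Z_t\|>3$ or $\Delta_t\le\varepsilon$. Before that time,

$$
\mathcal N(W_t-W^*)\le S_t:=4b_0+h\sum_{s<t}\mathcal N(D_s).
$$

Put $x_t=he_t/(2\Delta_t)$. Convexity and (12) give $S_{t+1}\le S_t(1+2bx_t)$, and $S_{t+1}$ is known before the step. Since

$$
(1-x_t)(1+2bx_t)^{1/(2b)}\le1,
$$

the stopped process $\Delta_t(S_t/S_0)^{1/(2b)}$ is a nonnegative supermartingale. It stays at most $15$, except with probability $1/30$.

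While it does so, and before stopping, $S_t\le\bar S:=4b_0(15/\varepsilon)^{2b}$. Then $\|G_t\|\ge\varepsilon/\bar S$, so $he_t\ge\eta\varepsilon^2/(m\bar S^2)$. By (13), the number of such steps is at most $30m\bar S^2/(\eta\varepsilon^2)$, except with probability $1/30$. The three failure probabilities sum to less than $0.1$, and the exponent is $4b+2$.

For $j\equiv r$, use instead the norm dual to $G\mapsto\|P_rG\|$. It agrees with the Frobenius norm on matrices of rank at most $r$, so (12) holds with $b=1$, and we may take $b_0=\sqrt{m/r}$. For $j\equiv m$, use the Frobenius norm, with $b=b_0=1$. ∎

### B.3. Proof of Theorem 5.6

**The hypothesis.** For $r=1$ and a rank-one gradient with left vector $e_1$, the stationary density is proportional to

$$
1\big/\Pr\big(\langle u,e_1\rangle^2\chi_\nu^2<\nu\theta\big).
$$

This increases strictly with $\langle u,e_1\rangle^2$, so the mean alignment exceeds $1/m$. For general $r$, apply Lemma A.2(i) with $p=1$ and small $\omega$.

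Now assume the hypothesis. When $GG^\top$ is proportional to $\operatorname{diag}(H^2,1,0,\dots,0)$, let $\Gamma=M_{11}/M_{22}$. By Lemma A.1, $\Gamma$ tends to a limit greater than one as $H\to\infty$. Fix $H>1$ such that

$$
\Gamma(1-2/\Lambda)>1,\qquad\text{where }\Lambda=1+\Gamma H^2.
$$

**One cycle.** Take matrix entries $x,y,z_1,\dots,z_N$ in distinct columns. Put $x$ in one of the first two rows and the other entries in the other row. Define

$$
\ell_i=x-\beta_iy+\sqrt{H^2-\beta_i^2}\,z_i.
$$

Start from $x=1$, with the other entries zero. In the *ideal path*, stage $i$ follows the mean update for $\ell_i$ until $\ell_i=0$. After rescaling time,

$$
\dot x=-1,\qquad\dot y=\Gamma\beta_i,\qquad\dot z_i=-\Gamma\sqrt{H^2-\beta_i^2}.
$$

If $x-\beta_iy$ starts at $e_i>0$, the stage lasts $e_i/\Lambda$. At its end,

$$
x-\beta_iy=g_i:=e_i\Gamma(H^2-\beta_i^2)/\Lambda\le(1-1/\Lambda)e_i.
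$$

From then on, $z_i$ contributes $-g_i$ to $\ell_i$. The quantity $Q=x^2+y^2/\Gamma$ satisfies $\dot Q=-2(x-\beta_iy)$. So it decreases in stage $i$, by at most $2e_i^2/\Lambda$. In particular, $y\le\sqrt\Gamma$.

First let $\beta_1=H,\dots,\beta_{N_1+1}=0$ be equally spaced. Then $e_1=1$, $g_1=0$ and $e_{i+1}=g_i+Hy/N_1$. Hence

$$
0<e_i\le\Lambda H\sqrt\Gamma/N_1\qquad(2\le i\le N_1+1).
$$

After these stages, $0<x=O(1/N_1)$ and $y^2\ge\Gamma(1-2/\Lambda)-O(1/N_1)$. Fix $N_1$ so that $y>1$.

Next append stages with $\beta=0$. Each multiplies $x$ by $1-1/\Lambda$. Continue until $x<\min_{2\le i\le N_1}g_i$.

Finish with one stage having $\beta_N=-b$, where $0<b<1/(\Gamma H)$ is small. The final values $x=\xi$ and $y=q$ satisfy

$$
q>1,\qquad 0<\xi<g_i\quad(2\le i<N).
$$

**Repeating the cycle.** Use $y$ as the input of the next cycle, with fresh columns for its other entries and the two rows exchanged. The ideal path repeats, scaled by $q$.

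We claim that each $\ell_i$ stays below a negative constant, relative to the scale of its cycle, from the end of the following stage onward. During the rest of its own cycle, it decreases strictly from zero, because $1+\Gamma\beta_i\beta_l>0$ for all $l$. Afterwards $x=\xi$, while $y$ decreases from $q$ to $q\xi$. Therefore

$$
\ell_1\le\xi(1-Hq)<0,\qquad \ell_i\le\xi-g_i<0\ \ (2\le i<N),\qquad \ell_N=b(y-q).
$$

This proves the claim.

Number the forms of all cycles consecutively, and set $A_i=w_0p^i\nabla\ell_i$ for a small constant $p>0$.

**Verification of (H1).** Consecutive forms have no coefficients of opposite sign, and they share an entry with positive coefficients. For $B\in[A_{i-1},A_i]$, the rows have disjoint supports. So $M_i(B)$ is diagonal, with entries bounded below independently of $p$.

It follows that $\langle\nabla\ell_{i-1},M_i(B)B\rangle\ge c\|B\|$, with $c$ independent of $p$. The other terms in both inequalities of (H1) carry an extra factor $p$. Thus (H1) holds for small $p$.

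**Verification of (H2).** Stages now end at $\ell_i=p\ell_{i+1}$. A cycle has finitely many stages, each ending at a transversal crossing. Its perturbed path is therefore within $O(p+\delta)$ of the ideal path, relative to its input.

Only the input is passed on to determine the next cycle's path, so these relative errors do not accumulate. For small $p$ and $\delta\ll p$, each cycle multiplies its input by a factor in $[q_0,2q]$, where $q_0=(1+q)/2>1$. The three orbit conditions follow once $2qp^N<1$.

In units of $w_0$ times the current input, piece $i$ is at least $cp^{i+1}$ during stage $i$. Pieces $j\ge i+2$ are at most $Cp^{i+2}$. These two constants do not depend on $p$. Pieces $j\le i-2$ are at most $-c\|A_j\|$ in the original units, by the claim. This proves (H2).

**The exponent.** Apply Lemma A.4 with $J=lN+1$. The loss stays above $c(q_0p^N)^l$ for at least $c(q_0/p^N)^l/h$ steps. Choose the largest $l$ for which the first quantity exceeds $\varepsilon$. Then $n=\Theta(\log(1/\varepsilon))$, and

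$$
T_\varepsilon\ge\frac{c\,q_0^{2l}}{\eta\varepsilon}\ge\frac{c\,\varepsilon^{-1-2\gamma}}\eta,\qquad
\gamma=\frac{\log q_0}{\log(1/(q_0p^N))}>0.
$$

For small $\varepsilon$, this exceeds $\varepsilon^{-1-\gamma}/\eta$. ∎

### B.4. Proof of Proposition 5.3

Take $\mu=0$ first. Condition on the point $W$ at the start of interval $l$, before its basis is drawn. Write $X=W-W^*$, let $\Delta$ be the gap, and put

$$
S=h\sum_{t<\nu}\mathbb E\|UU^\top\nabla F(W_t)\|^2.
$$

As in (13), $\mathbb E\Delta_+\le\Delta-S/2$ and $\mathbb E\|W_t-W\|^2\le\nu S/4$ throughout the interval.

Let $a=\eta\nu/m$. By smoothness, the mean displacement differs from $-a\nabla F(W)$ by at most $h\nu\sqrt{\nu S}/2$. Convexity gives

$$
\mathbb E\|X_+\|^2\le\|X\|^2-2a\Delta+h\nu^{3/2}\sqrt S\,\|X\|+\nu S/4.
$$

Set $b_l=\nu+2al$ and $\Psi_l=\|X\|^2+b_l\Delta$. Then

$$
\mathbb E\Psi_{l+1}\le\Psi_l+h\nu^{3/2}\sqrt S\,\|X\|-b_{l+1}S/4\le\big(1+h^2\nu^3/b_{l+1}\big)\Psi_l.
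$$

Since $\Psi_0\le2\nu$, after $T=l\nu$ steps the expected gap is at most

$$
2\Big(1+\frac{2\eta T}{m\nu}\Big)^{\chi-1},\qquad \chi=\frac{h^2\nu^3}{2a}\le\frac{m\nu^2}{8nr^2}.
$$

For $n=\Omega(\log(1/\varepsilon))$, we have $\chi\log(1/\varepsilon)=O(1)$. The expected gap is therefore at most $\varepsilon/20$ at some $T=O(1/(\eta\varepsilon))$. By Markov's inequality, the gap is below $\varepsilon$ with probability at least $0.95$.

At this fixed horizon, the iterates converge almost surely to those for $\mu=0$ as $\mu\to0$. The probability is thus at least $0.9$ for small $\mu$. ∎
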